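# An Entropy Threshold for Context Lipschitz Continuity in Contextual Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabbioni, Corda and Restelli proved that the action-value function of a contextual MDP is Lipschitz in the context. Their bound requires $\gamma\lambda<1$, where $\gamma$ is the discount factor and $\lambda$ is the Lipschitz constant of the closed loop. Beyond this condition, the general bounds in the literature are only Hölder. We show that, for smooth systems, the Lipschitz inequality persists with a context-dependent constant. If the closed loop is $C^r$ and $p\ge r/(r-1)$, this constant has a finite $p$-th moment over tasks whenever $\gamma\lambda^{1-1/p}e^{h/p}<1$. Here $h\le\log\lambda$ is the growth rate of the number of distinguishable rollouts. The case $p=\infty$ is the earlier condition. For $C^\infty$ systems the threshold becomes $\gamma e^h<1$, which holds for every discount factor when $h=0$, however unstable the system is. Apart from the case of equality, the condition is optimal for all values of the parameters.

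## 1 Introduction

A Reinforcement Learning (RL) agent is trained in one Markov Decision Process (MDP) and often deployed in a slightly different one, as when a robot arm receives a heavier load. A Contextual MDP (CMDP, [9]) collects such tasks in a family indexed by a context $\omega$. The regularity of a policy's value in $\omega$ determines how much training tasks reveal about test tasks.

Sabbioni, Corda and Restelli [15] showed that this dependence is Lipschitz when the dynamics, the reward and the policy are Lipschitz. Their argument needs the contraction condition $\gamma\lambda<1$. For $\gamma=0.99$, the closed loop may then stretch distances by about one percent per step, so one unstable equilibrium can void the guarantee. The known substitute is a Hölder bound with exponent $\log(1/\gamma)/\log\lambda$, which is about $0.015$ for $\gamma=0.99$ and $\lambda=2$.

This loss is unavoidable in a bound that is uniform over contexts. In meta-RL, however, tasks are sampled, and what matters is how many of them are sensitive. We measure this with a *task entropy* $h$, which counts the visibly different rollouts produced by varying the context (Section 4). Our main theorem proves the Lipschitz inequality, with a constant in $L^p$ over tasks, under the condition $\gamma\lambda^{1-1/p}e^{h/p}<1$ (Section 5). The same section gives the exact uniform bound under the hypotheses of [15], and conditions under which the expected return is Lipschitz at every context. We then prove matching lower bounds (Section 6).

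## 2 Related work

Lipschitz value functions under the contraction condition appear in [14], and the corresponding bounds for model error in [1]. The closest result to ours is that of [15]. Recent perturbation bounds for contextual and model-based RL keep the same condition [5, Theorem 1], [16, Lemma 1]. Without it, value functions are Hölder in the state, with a sharp exponent [10,12], and [18] relates the Hölder exponent at a given policy to a Lyapunov exponent. Regularity can be restored by smoothing noise [10,12] or by passing to a Wasserstein-robust objective [17]. Our result needs neither. For perturbations in total variation, the exact bound is given in [11].

Our method comes from smooth dynamics. Yomdin [19] proved that a $C^r$ map increases the length of a curve at exponential rate at most $h_{\rm top}+\frac1r\log\lambda$, and that the last term is needed. For deterministic $C^\infty$ systems and $p=1$, our key estimate (Proposition A.2) is essentially his theorem. Lemma A.1 adapts the reparametrization technique of Yomdin and Burguet [3], and the exponent $1/(r-1)$ already occurs in [3,6]. Burguet [4] also bounds almost-everywhere Lyapunov exponents by entropy. We use these ideas to obtain a pathwise $L^p$ estimate, and from it a sharp threshold for CMDPs. Inequalities with a point-dependent Lipschitz constant are those of Hajłasz [8].

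## 3 Preliminaries

A CMDP has metric spaces of states $\mathcal S$, actions $\mathcal A$ and contexts $\Omega$. Each context has a transition kernel $P_\omega$ and a reward with $|R_\omega|\le R_{\max}$. The discount factor $\gamma\in(0,1)$ and the initial distribution $\mu$ are shared. For a fixed policy $\pi$, let
$$Q^\pi_\omega(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR_\omega(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].$$
Averaging over $a\sim\pi(\cdot|s)$ gives $V^\pi_\omega(s)$, and averaging further over $s\sim\mu$ gives the expected return $j_\omega(\pi)$.

*Lipschitz CMDP.* Let $\mathcal K$ be the Kantorovich distance and write $\delta=d(\omega,\hat\omega)$. The hypotheses of [15] are the following.

**Assumption 3.1.** For all states, actions and contexts, with $\Delta=d(s,\bar s)+d(a,\bar a)$,
$$\begin{aligned}
\mathcal K\big(P_\omega(\cdot|s,a),P_{\hat\omega}(\cdot|\bar s,\bar a)\big)&\le L_P\Delta+L_{\omega_P}\delta,\\
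|R_\omega(s,a)-R_{\hat\omega}(\bar s,\bar a)|&\le L_R\Delta+L_{\omega_R}\delta,\\
\mathcal K\big(\pi(\cdot|s),\pi(\cdot|\bar s)\big)&\le L_\pi d(s,\bar s).
\end{aligned}$$
The constants $L_P$ and $L_R$ may depend on $\omega$.

Put $\lambda_0=L_P(1+L_\pi)$. The main theorem of [15] is
$$|Q^\pi_\omega(s,a)-Q^\pi_{\hat\omega}(s,a)|\le\frac{\delta}{1-\gamma}\Big(L_{\omega_R}+\frac{\gamma L_{\omega_P}L_R(1+L_\pi)}{1-\gamma\lambda_0}\Big).\tag{1}$$
The requirement $\gamma\lambda_0<1$ enters through the lemma on value functions used in its proof.

## 4 Task Entropy

To compare rollouts across tasks, we describe the CMDP as a simulator:
$$a_t=\pi(s_t,\zeta_t),\qquad s_{t+1}=f(\omega,s_t,a_t,\xi_t).$$
The maps are measurable, and $(\zeta_t)$, $(\xi_t)$ are independent i.i.d. sequences whose laws do not depend on $\omega$. Either noise may be absent. With $z=(\zeta,\xi)$, the *closed loop* is $F(\omega,s,z)=f(\omega,s,\pi(s,\zeta),\xi)$.

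**Assumption 4.1.** Let $r\in\{1,2,\dots,\infty\}$ and $\lambda\ge1$. The set $\Omega\subset\mathbb R^k$ is a convex body with the Euclidean distance. The set $\mathcal S\subseteq\mathbb R^d$ is closed, with the distance of a norm.

1. The reward is bounded and Lipschitz in $(\omega,s,a)$, and every $\pi(\cdot,\zeta)$ is $L_\pi$-Lipschitz.
2. As functions of $(\omega,s)$, the maps $f$ and $F$ are $C^r$ near $\Omega\times\mathcal S$. For each finite $i$ with $1\le i\le r$, their derivatives of order $i$ are bounded on $\Omega\times\mathcal S$, uniformly in the other arguments.
3. $\|D_sF\|\le\lambda$ on $\Omega\times\mathcal S$.

For deterministic or additive-noise dynamics on $\mathbb R^d$, with a deterministic or fixed-variance Gaussian policy, one can take $\lambda=\max\{1,\lambda_0\}$.

Fix a law $\mu_0$ for $(s_0,a_0)$ and set
$$J(\omega)=\mathbb E_{\mu_0}\big[Q^\pi_\omega(s_0,a_0)\big].$$
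A point mass gives $Q^\pi_\omega(s,a)$, and $\mu_0=\mu\otimes\pi$ gives $j_\omega(\pi)$. A *seed* is a realization of $(s_0,a_0)$ and of all the noise. Given the seed, each state is a function $s_t(\omega)$ of the context.

**Definition 4.2.** Let $\ell\subset\Omega$ be a segment parallel to a coordinate axis. Let $N_n(\varepsilon,\ell)$ be the largest size of a subset of $\ell$ whose distinct points satisfy $\max_{1\le t\le n}|s_t(\omega)-s_t(\hat\omega)|_\infty>\varepsilon$. The *task entropy* is
$$h=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\frac1n\log\sup_\ell\mathbb E\,N_n(\varepsilon,\ell).$$

The chain rule gives $\|D_\omega s_t\|\le Ct\lambda^t$, so $0\le h\le\log\lambda$. The gap can be as large as possible. For example, suppose that $\mathcal S$ is bounded and that $f,F$ are coordinatewise nondecreasing in $(\omega,s)$. Each coordinate of $s_t$ is then monotone on $\ell$, so $N_n\le1+Cn/\varepsilon$ and $h=0$, for any noise and any $\lambda$.

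## 5 Context Lipschitz Continuity

All proofs are in Appendix A. We start with the best uniform bound. It combines the multistep estimate of [1] with a truncation like that of [10].

**Proposition 5.1.** Under Assumption 3.1, for every $\gamma\in(0,1)$,
$$|Q^\pi_\omega(s,a)-Q^\pi_{\hat\omega}(s,a)|\le\sum_{t\ge0}\gamma^t\min\Big\{2R_{\max},\ \delta\Big(L_{\omega_R}+L_{\omega_P}L_R(1+L_\pi)\sum_{i=0}^{t-1}\lambda_0^i\Big)\Big\}.$$
For every choice of the constants and of $\delta$, some CMDP and policy attain equality.

Dropping the cap $2R_{\max}$ gives (1). If $\gamma\lambda_0\ge1$ and the constants are positive, the bound divided by $\delta$ diverges as $\delta\to0$. A general Lipschitz bound beyond the contraction condition must therefore allow exceptional contexts. Our main result controls how many there are.

Write $r'=r/(r-1)$, with $1'=\infty$ and $\infty'=1$.

**Theorem 5.2.** Let Assumption 4.1 hold, let $p\in[r',\infty]$, and suppose that
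$$\gamma\,\lambda^{1-1/p}\,e^{h/p}<1.\tag{2}$$
Then there is $L:\Omega\to[0,\infty]$ with $L\in L^p(\Omega)$ such that, for all $\omega\ne\hat\omega$,
$$|J(\omega)-J(\hat\omega)|\le\big(L(\omega)+L(\hat\omega)\big)\,|\omega-\hat\omega|.\tag{3}$$
If $p\ge k$, and in particular for scalar contexts, the term $L(\hat\omega)$ can be omitted.

For $p=\infty$ this is a uniform Lipschitz bound under $\gamma\lambda<1$, as in (1). For finite $p$, condition (2) is strictly weaker whenever $h<\log\lambda$. Taking $p=r'$ shows what each degree of smoothness gives:

| Closed loop | Condition | Constant |
|---|---|---|
| $C^1$ | $\gamma\lambda<1$ | bounded |
| $C^2$ | $\gamma\sqrt{\lambda e^h}<1$ | in $L^2$ |
| $C^r$ | $\gamma\lambda^{1/r}e^{(1-1/r)h}<1$ | in $L^{r'}$ |
| $C^\infty$ | $\gamma e^h<1$ | in $L^1$ |

Suppose that tasks are drawn from a bounded density. By Markov's inequality, for every $\beta\in(0,1)$ the function $J$ is $C\beta^{-1/p}$-Lipschitz on a set of tasks of probability at least $1-\beta$. Also, shifting the context by $v$ changes $J$ by $O(|v|)$ in mean.

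*Systems with no restriction on the discount factor.* The task entropy need not be computed directly. Let $\mathcal S$ be compact, let $\bar F:\Omega\times\mathcal S\to\mathcal S$ be a continuous noiseless closed loop, and put
$$\bar h=\sup_\omega h_{\rm top}\big(\bar F(\omega,\cdot)\big),$$
where $h_{\rm top}$ is the topological entropy.

**Corollary 5.3.** Fix $\bar F$ and the constants of Assumption 4.1. Let $p\in[r',\infty)$ satisfy $\gamma\lambda^{1-1/p}e^{\bar h/p}<1$. There are $\sigma_0,C>0$ such that, whenever Assumption 4.1 holds and
$$\mathbb E\sup_{\omega,s}|F(\omega,s,z)-\bar F(\omega,s)|_\infty\le\sigma_0,$$
the conclusion of Theorem 5.2 holds for every $\mu_0$, with $\|L\|_p\le C$.

This covers deterministic policies and Gaussian policies of small variance, and the bound does not deteriorate as the variance vanishes.

We have $\bar h=0$ if every noiseless trajectory converges to an equilibrium or a periodic orbit. Indeed, Poincaré recurrence then makes all ergodic measures periodic, and the variational principle applies. We also have $\bar h=0$ for time-one maps of flows on compact surfaces [20]. For $C^\infty$ systems of either kind, (3) holds with an integrable constant for **every** $\gamma<1$ and **every** $\lambda$.

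*The return at every context.* A diffuse initial state removes the exceptional contexts, provided the dynamics do not compress volume too quickly. Let $\mathcal S$ be a convex body. Define $h_\omega$ as in Definition 4.2, but with the context fixed at $\omega$ and the starting state varying along axis-parallel segments of $\mathcal S$.

**Theorem 5.4.** Let Assumption 4.1 hold, let $\mathcal S$ be a convex body, and let $\mu$ have a bounded density. Suppose that, for all contexts $\hat\omega$, all $z$ and all Borel sets $E$,
$$\operatorname{vol}\{s\in\mathcal S:F(\hat\omega,s,z)\in E\}\le\kappa^{-1}\operatorname{vol}(E).$$
If some $p\in[r',\infty)$ satisfies $\gamma^p<\kappa$ and $\gamma\lambda^{1-1/p}e^{h_\omega/p}<1$, then there is $C_\omega<\infty$ with
$$|j_\omega(\pi)-j_{\hat\omega}(\pi)|\le C_\omega|\omega-\hat\omega|\qquad\text{for all }\hat\omega\in\Omega.$$
If the closed loop is noiseless and the condition holds with $\bar h$ in place of $h_\omega$, the constant can be chosen independently of $\omega$.

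The volume hypothesis holds for injective closed loops with $|\det D_sF|\ge\kappa$. For noiseless volume-preserving $C^\infty$ closed loops, the return is thus Lipschitz on all of $\Omega$ as soon as $\gamma e^{\bar h}<1$.

## 6 Tightness of the Threshold

**Theorem 6.1.**

(a) Consider any system satisfying Assumption 4.1 with a scalar context and a deterministic seed. If $\gamma e^h>1$, there is a bounded Lipschitz reward for which (3) fails for every $L\in L^1$.

(b) Let $r\in\{1,\dots,\infty\}$, $p\in[1,\infty]$ and $0\le h<\log\lambda$. Put $\bar p=\max\{p,r'\}$, and suppose that $\gamma\lambda^{1-1/\bar p}e^{h/\bar p}>1$. Then there is a deterministic system satisfying Assumptions 3.1 and 4.1, with $\lambda_0=\lambda$ and task entropy $h$, for which (3) fails for every $L\in L^p$.

By (a) and Theorem 5.2, $e^{-h}$ is the critical discount factor of each individual deterministic $C^\infty$ system with a scalar context. By (b), neither the exponents in (2) nor the range $p\ge r'$ can be improved. In particular, for $C^1$ systems the contraction threshold cannot be raised, even if $h=0$ and only an integrable constant is sought.

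## 7 Discussion, Limitations and Future Work

The largest local expansion governs the most sensitive task. For smooth systems, the average sensitivity over tasks is governed by entropy, and condition (2) interpolates between the two.

Unlike Proposition 5.1, the main theorem needs a differentiable simulator, so it does not cover hard clipping or contacts. For a general kernel, the pathwise constant $\lambda$ may also exceed $\lambda_0$. The exceptional contexts may depend on $(s,a)$, and our bound on $\|L\|_p$ is not numerically optimized. We leave open the case of equality in (2) and the extension to piecewise smooth dynamics.

## A Proofs

### A.1 The uniform bound

*Proof of Proposition 5.1.* Start both tasks from $(s,a)$, and let $K_t$ be the Kantorovich distance between the two laws of $s_t$. Then $K_0=0$ and $K_1\le L_{\omega_P}\delta$.

The closed-loop transition operator of task $\omega$ sends 1-Lipschitz functions to $\lambda_0$-Lipschitz functions. On such functions it differs from the operator of task $\hat\omega$ by at most $L_{\omega_P}\delta$. Hence $K_{t+1}\le\lambda_0K_t+L_{\omega_P}\delta$. The expected rewards at time $t$ differ by at most $L_{\omega_R}\delta+L_R(1+L_\pi)K_t$, and also by at most $2R_{\max}$. Summing proves the bound.

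For equality, take $\mathcal S=\mathcal A=\Omega=[0,\infty)$, the policy $a=L_\pi s$, and
$$s'=L_P(s+a)+L_{\omega_P}\omega,\qquad R_\omega(s,a)=\min\{R_{\max},\,-R_{\max}+L_{\omega_R}\omega+L_R(s+a)\}.$$
Starting from $(0,0)$ gives $s_t=L_{\omega_P}\omega\sum_{i<t}\lambda_0^i$. The contexts $0$ and $\delta$ attain the bound term by term. ∎

### A.2 Growth of the context derivative

In this subsection $2\le r<\infty$, vectors carry the maximum norm, and $\|\cdot\|_K$ is the supremum over $K$.

Let $\phi$ be a $C^r$ curve in $\mathbb R^D$. An *$\varepsilon$-chart* for $\phi$ is a pair $(K,v)$, with $K$ a nondegenerate compact interval and $v>0$, such that
$$v|K|\le\varepsilon,\qquad\|\phi^{(i)}\|_K\le v|K|^{1-i}\quad(1\le i\le r).$$
The derivative bounds remain valid when $K$ is replaced by a subinterval.

**Lemma A.1.** Let $q>1/(r-1)$. Let $\phi:I\to\mathbb R^D$ be $C^r$ on a compact interval, with $\|\phi'\|_I\le w$ and $\|\phi^{(r)}\|_I\le w|I|^{1-r}$. For every $y\in\mathbb R^D$ and $\varepsilon>0$, the set
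$$E=\{u\in I:\ |\phi(u)-y|\le\varepsilon,\ \phi'(u)\ne0\}$$
is covered, up to a countable set, by countably many $\varepsilon$-charts $(K_j,v_j)$ for $\phi$ with $\sum_jv_j^q\le Cw^q$. The constant $C$ depends only on $r,D,q$.

*Proof.* Fix $m\ge0$ and put $b=2^{-m}w$. We cover the points of $E$ where $b/2<|\phi'|\le b$.

Divide $I$ into $\lceil(8\cdot2^m)^{1/(r-1)}\rceil$ equal intervals $K$. Each satisfies $\|\phi^{(r)}\|_K|K|^{r-1}\le b/8$. Let $T$ be the Taylor polynomial of $\phi'$ of degree $r-2$ at an endpoint of $K$. Then
$$\|\phi^{(i+1)}-T^{(i)}\|_K\le\tfrac b8|K|^{-i}\qquad(0\le i\le r-1).\tag{4}$$
Every point of $K$ with $b/2<|\phi'|\le b$ therefore belongs, for some coordinate $c$, to
$$\{u\in K:\ |T(u)|\le9b/8,\ |T_c(u)|\ge3b/8\}.$$
This set is described by $2D+2$ polynomial inequalities of degree at most $r-2$. It is thus a union of at most $(2D+2)r$ closed intervals.

On each of these intervals, (4) gives $|\phi_c'|\ge b/4$, so $\phi_c$ is monotone. The part where $|\phi_c-y_c|\le\varepsilon$ is therefore an interval $U$ of length at most $8\varepsilon/b$. Discard $U$ if it is empty or a point.

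We have $\|T\|_U\le9b/8$. Rescaling $U$ to $[0,1]$ and using the equivalence of norms on polynomials of degree at most $r-2$, we get $\|T^{(i)}\|_U\le C_rb|U|^{-i}$. With (4) and $|U|\le|K|$, this gives
$$\|\phi^{(i)}\|_U\le C_r'b|U|^{1-i}\qquad(1\le i\le r).$$
Cutting $U$ into $\lceil8C_r'\rceil$ equal parts produces $\varepsilon$-charts with $v=C_r'b$.

Level $m$ thus uses at most $C2^{m/(r-1)}$ charts, and
$$\sum_jv_j^q\le Cw^q\sum_{m\ge0}2^{m/(r-1)-mq}.$$
The series converges because $q>1/(r-1)$. ∎

**Proposition A.2.** Let Assumption 4.1 hold, and let $r'<p<\infty$ and $\eta>0$. There are $\varepsilon,C>0$ such that, for every seed, every axis-parallel segment $\ell$ and every $n\ge1$,
$$\int_\ell|\dot s_n|^p\le Ce^{\eta n}\lambda^{(p-1)n}N_n(\varepsilon,\ell).\tag{5}$$
The dot denotes the derivative along $\ell$. The constants depend only on $p$, $\eta$, and the spaces and bounds in Assumption 4.1.

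*Proof.* Put $q=p-1>1/(r-1)$. Parametrize $\ell$ by arclength as $\omega(u)$, $u\in I$, and let $x_t(u)=(\omega(u),s_t(\omega(u)))\in\mathbb R^{k+d}$. The derivative $\dot x_t$ never vanishes, since $\dot\omega\neq0$.

*Blocks.* Let $M$ be an integer to be chosen, and put $\phi_j=x_{1+jM}$. Then $\phi_{j+1}=G_j\circ\phi_j$, where $G_j$ is a composition of $M$ maps $(\omega,s)\mapsto(\omega,F(\omega,s,z_t))$. On $\Omega\times\mathcal S$, the chain rule gives
$$\|DG_j\|\le A:=c_0M\lambda^M,\qquad\|D^lG_j\|\le B_M\quad(2\le l\le r).$$
Here $c_0,B_M\ge1$ do not depend on the seed or on $j$, and $c_0$ does not depend on $M$. The first bound also holds for shorter compositions. Set $\varepsilon=1/B_M$.

Let $(K,v)$ be an $\varepsilon$-chart for $\phi_j$. For $1\le i\le r$, the derivative $\phi_{j+1}^{(i)}$ is a sum of at most $C_r$ terms
$$D^lG_j\big[\phi_j^{(i_1)},\dots,\phi_j^{(i_l)}\big],\qquad i_1+\dots+i_l=i.$$
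On $K$, each term has norm at most
$$\|D^lG_j\|\,v^l|K|^{l-i}\le\|D^lG_j\|\,\varepsilon^{l-1}v|K|^{1-i}\le Av|K|^{1-i}.$$
Lemma A.1 therefore applies to $\phi_{j+1}$ on $K$, with $w=C_rAv$.

*Contexts that follow one rollout.* Fix points $y_0,\dots,y_m$ and let
$$E_m=\{u\in I:\ |\phi_j(u)-y_j|\le\varepsilon\ \text{ for }0\le j\le m\}.$$
The derivatives of $\phi_0$ are uniformly bounded and $|I|\le\operatorname{diam}\Omega$. So Lemma A.1 applies to $\phi_0$ on $I$ with a fixed $w$ and center $y_0$. Apply it again to $\phi_1$ on each resulting chart, with center $y_1$, and continue.

By induction, $E_m$ is covered, up to a countable set, by $\varepsilon$-charts $(K,v)$ for $\phi_m$ with $\sum v^q\le C(C_1A^q)^m$. Here $C_1$ depends only on $r$, $k+d$ and $q$. Hence
$$\int_{E_m}|\dot\phi_m|^p\le\sum v^p|K|\le\varepsilon\sum v^q\le C(C_1A^q)^m.$$
Choose $M$ so large that $C_1(c_0M)^q\le e^{\eta M}$. The last bound is then at most $C(e^\eta\lambda^q)^{mM}$.

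*Summing over rollouts.* Write $n=1+mM+i$ with $0\le i<M$, so that $|\dot s_n|\le A|\dot\phi_m|$. Take a separated set of size $N_n(\varepsilon,\ell)$. By maximality, the rollout of each context in $\ell$ stays within $\varepsilon$, up to time $n$, of the rollout of some member $\omega^*$. The context also lies within $\varepsilon$ of a point $\omega^\circ$ in a net of size at most $1+|I|/\varepsilon$.

Thus $I$ is covered by at most $(1+|I|/\varepsilon)N_n(\varepsilon,\ell)$ sets $E_m$, with centers $y_j=(\omega^\circ,s_{1+jM}(\omega^*))$. Summing over them proves (5). ∎

### A.3 Lipschitz continuity of the action-value function

*Proof of Theorem 5.2.* Write $J=\sum_t\gamma^tg_t$, where $g_t(\omega)=\mathbb E\,R_\omega(s_t(\omega),a_t(\omega))$. Each $g_t$ is $C(1+t\lambda^t)$-Lipschitz, which settles $p=\infty$.

Let $p<\infty$. Condition (2) is open in $p$ and $\Omega$ is bounded, so we may increase $p$ slightly. If $r=\infty$, we then replace $r$ by a large integer. We may therefore assume that $2\le r<\infty$ and $p>r'$, and that $p>k$ if originally $p\ge k$.

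Assumption 4.1(1) and dominated convergence of difference quotients give, almost everywhere,
$$|\partial_ig_t|\le C\big(1+\mathbb E|\partial_is_t|\big).$$
Apply Jensen's inequality, integrate along segments parallel to the $i$-th axis, and use (5). This gives
$$\|\nabla g_t\|_p^p\le Ce^{\eta t}\lambda^{(p-1)t}\sup_\ell\mathbb E\,N_t(\varepsilon,\ell)\le C'\big(e^{2\eta}\lambda^{p-1}e^h\big)^t.\tag{6}$$
For small $\eta$, condition (2) shows that $G=\sum_t\gamma^t|\nabla g_t|$ belongs to $L^p(\Omega)$. Extend $G$ by zero outside $\Omega$.

We use the following potential estimate [7, Lemma 7.16]. If $g$ is Lipschitz on a convex body $U\subset\mathbb R^k$ and has mean $g_U$, then
$$|g(x)-g_U|\le\frac{(\operatorname{diam}U)^k}{k\operatorname{vol}(U)}\int_U|x-y|^{1-k}|\nabla g(y)|\,dy.$$
It holds for every $x\in U$, since both sides are continuous.

Let $\delta=|\omega-\hat\omega|$ and $U=\Omega\cap\bar B(\omega,\delta)$. The set $U$ contains both contexts. It also contains a copy of $\Omega$ scaled by $\delta/\operatorname{diam}\Omega$, so $\operatorname{vol}(U)\ge c\delta^k$. Applying the estimate to each $g_t$ and summing,
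$$|J(\omega)-J(\hat\omega)|\le C\sum_{x\in\{\omega,\hat\omega\}}\int_U|x-y|^{1-k}G(y)\,dy.$$
Splitting into dyadic annuli around $x$ bounds each integral by $C\delta\,\mathcal MG(x)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Since $\mathcal M$ is bounded on $L^p$ for $p>1$, inequality (3) holds with $L=C\mathcal MG$.

If $p>k$, choose $k<p_0<p$. Hölder's inequality bounds both integrals by
$$C\delta^{1-k/p_0}\|G\|_{L^{p_0}(U)}\le C\delta\,\big(\mathcal M(G^{p_0})(\omega)\big)^{1/p_0}.$$
The last factor belongs to $L^p$, which proves the final claim. ∎

*Proof of Corollary 5.3.* We count pseudo-orbits, an idea found in [13]. Adjust $p$ and $r$ as above, and choose $\eta>0$ with $\gamma^p\lambda^{p-1}e^{\bar h+3\eta}<1$. Let $\varepsilon$ be given by Proposition A.2. By the first inequality in (6), it suffices to prove $\mathbb E N_n(\varepsilon,\ell)\le Ce^{(\bar h+2\eta)n}$ with a uniform $C$.

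Let $\bar G(\omega,s)=(\omega,\bar F(\omega,s))$. By [2, Theorem 17], the entropy of a continuous map of a compact metric space is at most the entropy of a factor plus the supremum of the entropies of the fibers. The factor here is the identity of $\Omega$, so $h_{\rm top}(\bar G)\le\bar h$. There are therefore an integer $m$ and a set $Y$ with $|Y|\le e^{(\bar h+\eta)m}$ such that every $\bar G$-orbit of length $m$ stays within $\varepsilon/4$ of the orbit of a point of $Y$.

By uniform continuity there is $\rho>0$ such that errors of at most $\rho$ per step move an orbit of length $m$ by at most $\varepsilon/4$. Divide the times $1,2,\dots$ into blocks of length $m$. Call a block *good* if all its maps $F(\cdot,\cdot,z_t)$ are uniformly within $\rho$ of $\bar F$. The blocks are independent, and each is bad with probability at most $m\sigma_0/\rho$.

In a good block, label a context by the point of $Y$ assigned to its pair $(\omega,s_t)$ at the start of the block. In a bad block, label it by the sequence of cells it visits in a fixed partition of $\mathcal S$ into $K$ sets of diameter at most $\varepsilon$. Contexts with the same labels are not separated. Hence
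$$\mathbb E N_{jm}(\varepsilon,\ell)\le\big(|Y|+K^mm\sigma_0/\rho\big)^j\le e^{(\bar h+2\eta)jm}$$
for small $\sigma_0$. Since $N_n$ is nondecreasing in $n$, the claim follows. ∎

### A.4 Lipschitz continuity of the return

*Proof of Theorem 5.4.* In the proofs of Proposition A.2 and Theorem 5.2, the first transition enters only through bounds on the derivatives of $s_1$ with respect to the parameter. These proofs therefore apply with parameter set $\mathcal S$, with $s_1$ equal to the parameter, and with closed loop $F(\omega,\cdot,z)$. They give $\Gamma\in L^p(\mathcal S)$ such that
$$|V^\pi_\omega(s)-V^\pi_\omega(\bar s)|\le\big(\Gamma(s)+\Gamma(\bar s)\big)|s-\bar s|.$$

Let $(\hat s_t,\hat a_t)$ be the rollout in task $\hat\omega$ started from $\mu$. Telescoping $V^\pi_\omega$ along it and using the Bellman equation,
$$j_{\hat\omega}-j_\omega=\sum_{t\ge0}\gamma^t\,\mathbb E\big[(R_{\hat\omega}-R_\omega)(\hat s_t,\hat a_t)+\gamma V^\pi_\omega(X_t)-\gamma V^\pi_\omega(X_t')\big],$$
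where $X_t=F(\hat\omega,\hat s_t,z_t)$ and $X'_t=F(\omega,\hat s_t,z_t)$.

We have $|X_t-X'_t|\le C|\omega-\hat\omega|$. By induction from the volume hypothesis, both variables have densities at most $\|\mu\|_\infty\kappa^{-t-1}$. By Jensen's inequality, $\mathbb E\Gamma(X_t)$ and $\mathbb E\Gamma(X'_t)$ are at most $(\|\mu\|_\infty\kappa^{-t-1})^{1/p}\|\Gamma\|_p$. Therefore
$$|j_{\hat\omega}-j_\omega|\le C|\omega-\hat\omega|\Big(\frac1{1-\gamma}+\|\mu\|_\infty^{1/p}\|\Gamma\|_p\sum_{t\ge1}(\gamma\kappa^{-1/p})^t\Big),$$
and the series converges.

In the noiseless case, the count in the proof of Corollary 5.3 applies to all orbits of $\bar G$. It thus bounds $\|\Gamma\|_p$ independently of $\omega$. ∎

### A.5 Tightness

We first show that contributions from different times cannot cancel for all rewards.

**Lemma A.3.** Let Assumption 4.1 hold with $k=1$ and a deterministic seed, and let $p\in[1,\infty]$. Suppose that, for every bounded Lipschitz $R:\mathcal S\to\mathbb R$, the function $J_R=\sum_t\gamma^tR(s_t)$ satisfies (3) with some $L\in L^p$. Then $\sup_n\gamma^n\|\dot s_n\|_p<\infty$.

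*Proof.* Let $p'$ be conjugate to $p$, and let $\chi$ be $C^1$ with compact support in the interior of $\Omega$. Integrating difference quotients of $J_R$ against $\chi$ and using (3), we obtain $|\int J_R\dot\chi|\le2\|L\|_p\|\chi\|_{p'}$.

Apply the uniform boundedness principle on the Banach space of bounded Lipschitz functions. It gives a constant $K$ such that
$$\Big|\int J_R\dot\chi\Big|\le K\big(\|R\|_\infty+\operatorname{Lip}R\big)\|\chi\|_{p'}\tag{7}$$
for all $R$ and $\chi$. After enlarging $K$, both may be complex-valued.

Fix $n$ and a coordinate $c$, and let $y_t$ be the $c$-th coordinate of $s_t$. Let $\beta$ be a real test function of the same class with $\beta\dot y_n\ge0$. For $\tau\ge1$, take $R(s)=e^{\mathrm i\tau s_c}/\tau$ and $\chi=\beta e^{-\mathrm i\tau y_n}$. The right side of (7) is at most $CK\|\beta\|_{p'}$. Integration by parts gives
$$\mathrm i\int R(s_t)\dot\chi=\int\beta\,\dot y_t\,e^{\mathrm i\tau(y_t-y_n)}.$$
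The left side has modulus at most $\|\dot\beta\|_1+\|\beta\dot y_n\|_1$, uniformly in $t$ and $\tau$.

Average over $\tau\in[1,T]$ and let $T\to\infty$. The right side tends to
$$\int_{\{y_t=y_n\}}\beta\dot y_t=\int_{\{y_t=y_n\}}\beta\dot y_n\ge0,$$
because the two derivatives agree almost everywhere on $\{y_t=y_n\}$. The uniform bound lets us exchange this limit with the discounted sum over $t$. Keeping only the term $t=n$ gives
$$\gamma^n\int\beta\dot y_n\le CK\|\beta\|_{p'}.$$
Since $\dot y_n$ is continuous, taking the supremum over admissible $\beta$ yields $\gamma^n\|\dot y_n\|_p\le CK$. ∎

*Proof of Theorem 6.1.* (a) Comparing consecutive points of a separated set shows that $N_n(\varepsilon,\Omega)\le1+C\varepsilon^{-1}\sum_{t\le n}\|\dot s_t\|_1$. If (3) held with an integrable $L$ for every reward, Lemma A.3 would give $N_n\le C_\varepsilon\gamma^{-n}$. This implies $\gamma e^h\le1$.

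(b) Put $H=e^h$ and $\varrho=\lambda/H>1$. Choose $c\in(0,1]$ with $1+4\varrho c\le\varrho$. Let $\varphi:\mathbb R\to\mathbb R$ be $C^\infty$, with $0\le\varphi'\le\varrho$, with $\varphi(x)=\varrho x$ for $|x|\le c$, and with $\varphi'(x)=0$ for $|x|\ge2c$. Then $|\varphi(x)-x\varphi'(x)|\le4\varrho c$.

Take $\Omega=\mathcal A=[0,1]$ and $\mathcal S=\mathbb R\times[1/H,\infty)$ with the $\ell^1$ norm. The policy always plays $0$, so $L_\pi=0$. For a $C^r$ function $\alpha:\Omega\to[0,c]$ chosen below, set
$$f(\omega,(x,y),a)=\big(Hy\,\varphi(x/y)+a\,\alpha(\omega),\ Hy\big).$$
The columns of the Jacobian in $(x,y,a)$ have $\ell^1$ norms at most $H\varrho$, $H(1+4\varrho c)$ and $1$. We may therefore take $L_P=\lambda$. Each derivative of $y\varphi(x/y)$ of order $i\ge1$ is $y^{1-i}$ times a bounded function of $x/y$. Both assumptions thus hold for every bounded Lipschitz reward.

Start from $s_0=(0,1/H)$ and $a_0=1$. Writing $\varphi^n$ for the $n$-th iterate,
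$$s_{n+1}(\omega)=\big(H^n\varphi^n(\alpha(\omega)),\ H^n\big).$$
The iterates are monotone and uniformly bounded on $[0,c]$. Ordering a separated set by its values of $\alpha$ gives $N_{n+1}\le1+C\varepsilon^{-1}\sum_{t\le n}H^t$. For both choices of $\alpha$ below, $\varphi^n(\alpha(\Omega))\supseteq[0,c]$ for large $n$, so $N_{n+1}(\varepsilon,\Omega)\ge cH^n/(2\varepsilon)$. The task entropy is therefore exactly $h$.

*Case $p\ge r'$.* Take $\alpha(\omega)=c\omega$. On $[0,\varrho^{-n}]$ we have $|\dot s_{n+1}|=c\lambda^n$. Hence
$$\|\dot s_{n+1}\|_p\ge c\lambda^n\varrho^{-n/p}=c\big(\lambda^{1-1/p}H^{1/p}\big)^n.$$

*Case $p<r'$.* Here $r$ is finite. We use small, fast oscillations, as in the classical examples for Yomdin's inequality [19]. Let $\theta$ be smooth and 1-periodic, vanish near the integers, and have range $[0,c]$. Put
$$I_n=\Big[\frac1{n+1},\frac1n\Big],\qquad b_n=\big\lfloor|I_n|(\varrho^n/n)^{1/r}\big\rfloor.$$
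Define $\alpha(0)=0$ and
$$\alpha(\omega)=\varrho^{-n}\,\theta\Big(\frac{b_n}{|I_n|}\Big(\omega-\frac1{n+1}\Big)\Big)\qquad(\omega\in I_n).$$
On $I_n$, the derivatives of orders $0,\dots,r$ are $O(1/n)$, and they vanish near the endpoints. So $\alpha$, extended by zero, is $C^r$. Moreover, $\varphi^n(\alpha)=\varrho^n\alpha$ on $I_n$. For large $n$, therefore,
$$\|\dot s_{n+1}\|_p\ge\|\dot s_{n+1}\|_1\ge2cH^nb_n\ge c'n^{-3}\big(\lambda^{1-1/r'}H^{1/r'}\big)^n.$$

In both cases the hypothesis makes $\gamma^n\|\dot s_n\|_p$ unbounded. By Lemma A.3, there is a bounded Lipschitz reward for which (3) fails for every $L\in L^p$. ∎
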